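# Minimum Variance Problems Are Quasi-Polynomial for Directed Spanning Trees and NP-Hard in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a finite set with integer costs and a family of feasible subsets of equal size, we seek a feasible subset whose costs have the least variance. Katoh gave a fully polynomial time approximation scheme whenever the minimum-cost problem is polynomial, and asked whether the exact problem is NP-complete. We show that it is, even for stable matchings. For spanning trees of a directed graph with $n$ vertices, one of Katoh's three examples, we solve it in time $n^{O(\log n)}$ times a polynomial in the input length. The main step is to prove that the parametric minimum-cost directed spanning tree problem has $n^{\Theta(\log n)}$ joint points in the worst case. Under the Exponential Time Hypothesis, the running time is optimal up to the constant in the exponent. For Katoh's two matching examples we prove the lower bounds only.

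## 1. Introduction

Katoh [12] studied the following problem. Let $E$ be a finite set, $F$ a family of feasible subsets of $E$, and $c_j$ an integer cost for each $j\in E$. For $S\in F$ put

$$\operatorname{mean}(S)=\frac1{|S|}\sum_{j\in S}c_j,\qquad \operatorname{var}(S)=\frac1{|S|}\sum_{j\in S}\bigl(c_j-\operatorname{mean}(S)\bigr)^2 .$$

The *minimum variance problem* is

$$P:\ \underset{S\in F}{\text{minimize}}\ \operatorname{var}(S). \tag{1}$$

We use his three assumptions in the following form.

**(A1)** All members of $F$ have the same size $p\ge2$.

**(A2)** $F$ has a description of polynomial length, from which one can decide in polynomial time whether a given subset of $E$ contains a member of $F$.

**(A3)** For any $E'\subseteq E$ and any costs, a cheapest member of $F$ contained in $E'$ can be found in polynomial time.

Katoh obtained a fully polynomial time approximation scheme under these assumptions, and an exact polynomial algorithm for spanning trees of an undirected graph. Both rest on the parametric problem

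$$P(\lambda):\ z(\lambda)=\min_{S\in F}\sum_{j\in S}(c_j^2-\lambda c_j). \tag{2}$$

The function $z$ is concave and piecewise linear, and its breakpoints are called *joint points*. Katoh named three families for which no polynomial bound on their number was known: matchings in a bipartite graph, perfect matchings in an undirected graph, and spanning trees in a directed graph. He closed by asking whether $P$ is NP-complete under (A1)–(A3).

The aim of this paper is to answer that question and to determine the complexity of the third example. Throughout, $n$ is the number of vertices, graphs have no parallel arcs, directed spanning trees have a prescribed root, and logarithms have base 2.

**Theorem A.** For directed spanning trees, $P(\lambda)$ has $n^{O(\log n)}$ joint points, and $P$ can be solved in time $n^{O(\log n)}$ times a polynomial in the input length. The bound on joint points holds for arbitrary arc costs that are affine in $\lambda$.

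**Theorem B.** For directed spanning trees, and for perfect matchings of a bipartite graph, there are arbitrarily large instances in which $P(\lambda)$ has $n^{\Omega(\log n)}$ joint points. Under the Exponential Time Hypothesis (ETH), neither case of $P$ can be solved in time $n^{o(\log n)}$, even when the costs have $O(\log^2 n)$ bits.

**Theorem C.** The decision version of $P$ is NP-complete for stable matchings, and for minimum vertex covers of a bipartite graph. Both families satisfy (A1)–(A3).

Thus, under ETH, the minimum variance directed spanning tree problem is neither polynomial nor NP-hard.

The closest earlier work concerns shortest paths. Gusfield [8] proved an upper bound of $n^{O(\log n)}$ joint points by splitting a path at its midpoint, and Carstensen [1] proved a matching lower bound. The splitting argument does not apply to trees. Lovász [13] computed an optimal directed spanning tree in $O(\log n)$ phases of shortest path computations. Running these phases parametrically, in the manner of Megiddo [15], gives $n^{O(\log^2 n)}$ joint points. We know of no better earlier bound.

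Theorem A uses Lovász's idea of growing a component by a shortest path computation, but it overlaps all the phases. We keep one table of shortcuts for the whole computation. A counting rule, which does not inspect the costs, tells each component when the table is accurate enough for it. In total only $O(\log n)$ min-plus matrix products are needed. Overlapping of merging phases was used for undirected spanning trees by Chong, Han and Lam [3].

The network for Theorem B follows the recursive pattern of Carstensen [1], Mulmuley and Shah [16], and Gajjar and Radhakrishnan [6]. We choose its weights so that the distinguished paths lie exactly on a parabola, which lets them encode a hard problem. For Theorem C, the closest results are the NP-hardness of quadratic programming with one negative eigenvalue (Pardalos and Vavasis [17]) and of linear multiplicative programming (Matsui [14]), both over general polyhedra. Products of geometrically growing weights, which we also use, appear in [14] and in Carstensen's parametric cut example [2].

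Section 2 relates $P$ to two auxiliary problems. Section 3 proves the property of directed spanning trees that we need, and Section 4 describes and analyzes the procedure. Sections 5, 6 and 7 prove Theorems A, B and C, respectively.

## 2. Relationship between $P$ and Two Auxiliary Problems

For every $S\in F$ and every real $\mu$,

$$\frac1p\sum_{j\in S}(c_j-\mu)^2=\operatorname{var}(S)+\bigl(\operatorname{mean}(S)-\mu\bigr)^2 . \tag{3}$$

By (A1), minimizing the left side over $F$ is equivalent to solving $P(2\mu)$.

**Lemma 2.1** [12]. If $z$ has $N$ joint points, then $P$ can be solved in time $N+1$ times a polynomial in the input length.

*Proof.* Let $S^*$ be optimal to $P$ and put $\mu=\operatorname{mean}(S^*)$. By (3), every optimal solution $S$ of $P(2\mu)$ satisfies $\operatorname{var}(S)\le\operatorname{var}(S^*)$. It therefore suffices to examine one solution for each linear piece of $z$. The method of Eisner and Severance [5] finds these by solving $P(\lambda)$ for $O(N+1)$ rational values of $\lambda$, each of polynomial length. □

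The second auxiliary problem serves for the lower bounds. Let $\mathcal G$ be a family of $L$-element subsets of a finite set $J$, where $L\ge1$. Let $a_j,b_j$ be integers for $j\in J$, and write $a(G)=\sum_{j\in G}a_j$ and $b(G)=\sum_{j\in G}b_j$. Consider

$$Q:\ \underset{G\in\mathcal G}{\text{minimize}}\ q(G)\equiv a(G)-b(G)^2 . \tag{4}$$

Given an integer $p\ge2L$, define

$$g_j=2pa_j-p^2b_j^2,\qquad \Gamma=1+\max_j\bigl(2p|b_j|+2|g_j|\bigr),\qquad K=17p\Gamma,$$

$$c_j^{\pm}=2Kpb_j\pm(K^2+2g_j). \tag{5}$$

A $p$-element set *represents* $G$ if its costs are $c_j^+$ and $c_j^-$ for each $j\in G$, together with $p-2L$ zeros. A set is *spoiled* if its costs arise from such a list by replacing at least one of the zeros by numbers of the form (5).

**Lemma 2.2.** (i) If $S$ represents $G$, then $\operatorname{mean}(S)=4Kb(G)$ and

$$\operatorname{var}(S)=\frac{2LK^4}{p}+16K^2\bigl(q(G)+\theta\bigr)\qquad\text{for some }0\le\theta<1. \tag{6}$$

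(ii) Every spoiled set has larger variance than every representing set.

*Proof.* (i) We have

$$c_j^++c_j^-=4Kpb_j,\qquad (c_j^+)^2+(c_j^-)^2=2K^4+16K^2pa_j+8g_j^2 .$$

This gives the mean, and it gives (6) with $\theta=\sum_{j\in G}g_j^2/(2K^2p)<1$.

(ii) Since $|c_j^\pm\mp K^2|\le\Gamma K$ and $\Gamma\le K$,

$$K^4-2\Gamma K^3\le(c_j^\pm)^2\le K^4+3\Gamma K^3 .$$

A representing set therefore has $p\cdot\operatorname{var}\le 2LK^4+3p\Gamma K^3$.

Suppose that $h$ zeros have been replaced, so that $1\le h\le p-1$. The sum of the costs has absolute value at most $hK^2+p\Gamma K$. Hence

$$p\cdot\operatorname{var}\ge\Bigl(2L+h-\frac{h^2}{p}\Bigr)K^4-5p\Gamma K^3\ge\Bigl(2L+\frac12\Bigr)K^4-5p\Gamma K^3 .$$

The claim follows from $K>16p\Gamma$. □

Suppose that every member of $\mathcal G$ is represented in $F$, and that every member of $F$ is representing or spoiled. Then, for each integer $q_0$,

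$$\min_{\mathcal G}q\le q_0\iff\min_F\operatorname{var}<\frac{2LK^4}{p}+16K^2(q_0+1). \tag{7}$$

## 3. A Basic Property of Directed Spanning Trees

Let $V$ be the vertex set and $r$ the root. We direct trees towards the root: exactly one arc leaves each vertex other than $r$, and every vertex has a path to $r$. The opposite convention is obtained by reversing all arcs. We assume that a spanning tree exists.

In this section costs are given by a matrix $e$ with entries in $[0,\infty]$ and zero diagonal. Missing arcs have cost $\infty$. Let $\operatorname{opt}(e)$ be the minimum cost of a tree, and let $\operatorname{dist}_e$ denote shortest path distance. Since $e\ge0$, the number $\operatorname{opt}(e)$ is also the minimum cost of an arc set in which every vertex can reach $r$.

The next lemma is a form of the growth step of Edmonds [4] and Lovász [13]. What matters for us is that it changes only one row of the matrix.

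**Lemma 3.1.** Let $a\in B\subseteq V\setminus\{r\}$, and suppose that every vertex of $B$ has a path of cost zero to $a$. Let $f:V\to[0,\infty]$ satisfy $f(a)=0$ and, for each $w\ne a$,

(a) $f(w)\ge\operatorname{dist}_e(a,w)$;

(b) $f(w)\le e(\Pi)$ for every simple path $\Pi$ from $a$ to $w$ whose vertices other than $w$ lie in $B$.

Put $y=\min_{w\notin B}f(w)$. Obtain $e'$ from $e$ by replacing row $a$ with

$$e'(a,w)=\max\{f(w)-y,\,0\}.$$

Then $y$ is finite, $0\le e'\le e$, and $\operatorname{opt}(e')=\operatorname{opt}(e)-y$.

*Proof.* A path from $a$ to $r$ must leave $B$, so $y$ is finite by (b). Applying (b) to single arcs gives $f(w)\le e(a,w)$, and hence $e'\le e$. Let $H_0$ be the union of zero-cost paths from the vertices of $B$ to $a$. Its cost is zero in both matrices.

For a tree $T$, let $\Pi$ be its path from $a$ to the first vertex $w\notin B$. If $\Pi'$ is any path from $a$ to $w$, then every vertex can reach $r$ in

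$$(T\setminus\Pi)\cup\Pi'\cup H_0 . \tag{8}$$

Indeed, the path of $T$ from $w$ to $r$ is intact. The other vertices of $\Pi$ reach $a$ through $H_0$, and then reach $w$ through $\Pi'$. Every remaining vertex follows $T$ until it meets $\Pi$ or $r$.

First let $T$ be optimal for $e$, and let $\Pi'$ be the single arc $(a,w)$. By (b),

$$e'(a,w)=f(w)-y\le e(\Pi)-y .$$

Thus (8) gives $\operatorname{opt}(e')\le\operatorname{opt}(e)-y$.

Next let $T$ be optimal for $e'$, and let $\Pi'$ be a shortest path for $e$. Let $(a,v)$ be the first arc of $\Pi$. It is the only arc of $T$ on which $e$ and $e'$ can differ. By (a), $e'(a,v)\ge\operatorname{dist}_e(a,v)-y$, so

$$e'(\Pi)\ge\operatorname{dist}_e(a,w)-y=e(\Pi')-y .$$

Thus (8) gives $\operatorname{opt}(e)\le\operatorname{opt}(e')+y$. □

## 4. The Description of the Procedure

The procedure maintains a cost matrix $e$, a table $D$ of distance estimates, and a partition of $V$ into *classes*, each with a *head*. The *stamp* $\sigma(u)$ is the last round in which row $u$ of $e$ was replaced. The *weight* of a class $B$ is

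$$W(B)=\sum_{u\in B}2^{\sigma(u)}. \tag{9}$$

Recently replaced rows count heavily, because the table has had little time to absorb them.

**Procedure TREE**

*Input:* A directed graph with root $r$ and real arc costs.

*Output:* The minimum cost of a spanning tree.

**Step 1.** Discard the arcs leaving $r$. For each $u\ne r$, subtract from the arcs leaving $u$ their minimum cost. Let $e$ be the resulting matrix and $Z$ the sum of these minima. Set $D=e$, $t=0$, and $\sigma(u)=0$ for all $u$. Make each vertex the head of its own class.

**Step 2.** If only one class remains, output $Z$ and halt. Otherwise increase $t$ by one. Call a class $B$ *active* if $r\notin B$ and $W(B)\le2^{t-1}$.

**Step 3.** For each active class $B$, with head $a$, do the following.

(i) Compute $y_B=\min_{w\notin B}D(a,w)$. Let $w_B$ be the first minimizer in a fixed order of $V$.

(ii) Set $e(a,w)=\max\{D(a,w)-y_B,\,0\}$ for all $w$.

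(iii) Set $\sigma(a)=t$ and add $y_B$ to $Z$.

**Step 4.** Simultaneously for all $u,w$, replace $D(u,w)$ by

$$\min\Bigl\{e(u,w),\ \min_{v,v'\in V}\bigl(D(u,v)+D(v,v')+D(v',w)\bigr)\Bigr\}. \tag{10}$$

**Step 5.** Draw a pointer from each active class $B$ to the class containing $w_B$. Each class has at most one outgoing pointer, so each weakly connected component contains a class that is reachable from all its classes. Merge the component and keep the head of such a class, chosen by a fixed rule. Return to Step 2. □

One execution of Steps 2–5 is a *round*, and Step 1 is round 0. The class containing $r$ has no outgoing pointer, so its head is always $r$.

**Lemma 4.1.** After round $t$ the following statements hold.

(i) $e\ge0$ and $\operatorname{dist}_e\le D\le e$.

(ii) If a simple path $\Pi=(u_0,\dots,u_k)$ satisfies $\sum_{i<k}2^{\sigma(u_i)}\le2^t$, then $D(u_0,u_k)\le e(\Pi)$.

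(iii) Every vertex has a path of cost zero to the head of its class.

(iv) $Z+\operatorname{opt}(e)$ is the minimum cost of a tree in the input graph.

*Proof.* All four statements hold for $t=0$. In particular, a path as in (ii) then has at most one arc. Assume that they hold after round $t-1$.

Let $B$ be active in round $t$, with head $a$. Since $W(B)\le2^{t-1}$, statements (i)–(iii) show that $f=D(a,\cdot)$ satisfies the hypotheses of Lemma 3.1. We may apply that lemma to the active classes one after another. Each application only lowers entries of $e$, and it leaves the rows of all other classes unchanged, so the hypotheses for the remaining classes persist. This proves (iv), and shows that $e$ stays nonnegative and does not increase.

Zero-cost paths therefore survive. Moreover, the new cost of $(a,w_B)$ is zero. Following the pointers of Step 5 proves (iii).

Distances have not increased, so the old table is still an upper bound on them. The triangle inequality and (10) now give (i).

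It remains to prove (ii). For $k\le1$ it follows from (i), so let $k\ge2$. Then $\sigma(u_i)<t$ for every $i<k$, so none of these rows or stamps changed in round $t$. Choose $h<k$ such that

$$\sum_{i<h}2^{\sigma(u_i)}\le2^{t-1}\qquad\text{and}\qquad\sum_{h<i<k}2^{\sigma(u_i)}\le2^{t-1}.$$

The first index at which the partial sum exceeds half the total has this property. Split $\Pi$ into the part before $u_h$, the arc $(u_h,u_{h+1})$, and the part after $u_{h+1}$. By the induction hypothesis, the old table entry for the endpoints of each part is at most the cost of that part. Taking $v=u_h$ and $v'=u_{h+1}$ in (10) proves (ii). □

**Lemma 4.2.** After round $t$, every class $B$ with $r\notin B$ satisfies

$$2^{t-1}<W(B)\le|B|^4 . \tag{11}$$

*Proof.* For $t=0$ we have $W(B)=|B|=1$. Let $t\ge1$, and let $B$ be the union of the classes $B_1,\dots,B_j$ present after round $t-1$.

If $j=1$, this class was not active, because an active class always merges with another class. Its weight therefore exceeds $2^{t-1}$, and neither its weight nor its size has changed.

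If $j\ge2$, at least one of the classes was active, so $W(B)\ge2^t$. Put $s=\min_i|B_i|$. The induction hypothesis gives $s^4>2^{t-2}$. At most $j$ stamps in $B$ were set to $t$, and therefore

$$W(B)\le\sum_i|B_i|^4+j2^t\le\sum_i|B_i|^4+4js^4 .$$

The expansion of $\bigl(\sum_i|B_i|\bigr)^4$ contains the $j$ terms $|B_i|^4$ and $j^4-j$ further terms, each at least $s^4$. Since $j^4-j\ge4j$ for $j\ge2$, we obtain $W(B)\le|B|^4$. □

**Theorem 4.1.** Procedure TREE outputs the minimum cost of a directed spanning tree after at most $4\log n+2$ rounds.

*Proof.* By (11), no class without $r$ survives a round with $2^{t-1}\ge n^4$. When only one class remains, Lemma 4.1(iii) gives $\operatorname{opt}(e)=0$. The output is then correct by Lemma 4.1(iv). □

## 5. A Minimum Variance Directed Spanning Tree Problem

We now run Procedure TREE on costs that depend on parameters. The argument works for any number of parameters.

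**Theorem 5.1.** Suppose that the arc costs of a directed graph with $n\ge2$ vertices are affine functions of $\lambda\in\mathbb R^m$. Then the minimum cost of a spanning tree, as a function of $\lambda$, has at most

$$n^{m(36\log n+21)}$$

affine pieces.

*Proof.* We maintain disjoint open convex cells whose union is dense in $\mathbb R^m$. On each cell the classes, heads and stamps are constant, $Z$ is affine, and each entry of $e$ and $D$ is either affine or identically infinite.

To execute a step on a cell, cut the cell by the hyperplanes on which two quantities compared in that step are equal. Pairs of quantities with constant difference need no cut. On each resulting cell every comparison has a fixed outcome, so the stated properties persist. Recall that $H$ hyperplanes cut an open convex subset of $\mathbb R^m$ into at most $(H+1)^m$ open cells.

Steps 1 and 3 compare only entries in a common row. Each therefore multiplies the number of cells by at most

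$$\Bigl(n\binom n2+1\Bigr)^m\le n^{3m}.$$

Step 4 computes $n^2$ minima of $n^2+1$ quantities each, so it multiplies the number of cells by at most

$$\Bigl(n^2\binom{n^2+1}{2}+1\Bigr)^m\le n^{6m}.$$

Steps 2 and 5 need no cuts. By Theorem 4.1, the final number of cells is at most $n^{3m+9m(4\log n+2)}$, and the optimal cost is affine on each of them. □

*Proof of Theorem A.* Apply Theorem 5.1 with $m=1$ to the costs $c_j^2-\lambda c_j$. Then apply Lemma 2.1, solving each instance of $P(\lambda)$ by Edmonds' algorithm [4]. □

**Corollary 5.1.** The minimum variance directed spanning tree problem is not NP-hard, unless every problem in NP can be solved in quasi-polynomial time. □

## 6. Lower Bounds for Directed Spanning Trees and Matchings

We first construct an instance of $Q$ whose feasible sets are the paths of a layered network. Fix $k\ge2$ and put

$$M=3^k,\qquad R=16\cdot2^kk^2M,\qquad \rho_i=R^{k+1-i}\quad(1\le i\le k+1).$$

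Each layer has one node for each *lane* $s\in\{0,\dots,kM\}$. Arcs join consecutive layers and carry polynomials in a variable $\mu$. Networks are placed in series by identifying the last layer of one with the first layer of the next. We write $\frac12A$ for the network $A$ with all polynomials halved. The *mirror image* of a network is obtained by reversing its arcs.

For integers $\eta$, define *modules* $A_i(\eta)$ and *halves* $H_i(\eta)$ of level $i$ as follows.

- $A_0(\eta)$ has one arc from lane $s$ to lane $s$ for every $s$. This arc carries $(\mu+\eta s)^2$.
- $H_i(\eta)$ consists of $\frac12A_{i-1}(2\eta+2\rho_i)$, a *choice stage*, and $\frac12A_{i-1}(-2\rho_i)$, in series. The choice stage has an arc from lane $s$ to lane $s+d$ for every *digit* $d\in\{0,\dots,M-1\}$ with $s+d\le kM$. This arc carries the constant
$$-\bigl((\eta+\rho_i)s+\rho_i(s+d)\bigr)^2. \tag{12}$$
- $A_i(\eta)$ consists of $\frac12H_i(\eta)$ followed by its mirror image.

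Every module is its own mirror image. For $i\ge1$, a module of level $i$ contains four modules of level $i-1$. The *outer lane* of a path through a half is its entry lane in $H_i(\eta)$, and its exit lane in the mirror image.

A path is *consistent up to level $i$* if, for each $l\le i$, all its choice arcs of level $l$ have the same digit $d_l$. In that case put $x_i=\sum_{l\le i}\rho_ld_l$, with $x_0=0$. The *value* of a path is the sum of its polynomials.

**Lemma 6.1.** (i) A path through $A_i(\eta)$ that is consistent up to level $i$ and enters on lane $s$ also leaves on lane $s$. Its value is $(\mu+\eta s-x_i)^2$.

(ii) Consider a path through $H_i(\eta)$ or its mirror image that is consistent up to level $i-1$. If it has outer lane $s$ and digit $d$ at level $i$, its value is $(\mu+\eta s-x_{i-1}-\rho_id)^2$.

*Proof.* Statement (i) is clear for $i=0$. Assume it for $i-1$ and put $y=\mu-x_{i-1}$. The value in (ii) is

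$$\tfrac12\bigl(y+2(\eta+\rho_i)s\bigr)^2+\tfrac12\bigl(y-2\rho_i(s+d)\bigr)^2-\bigl((\eta+\rho_i)s+\rho_i(s+d)\bigr)^2,$$

which equals $(y+\eta s-\rho_id)^2$.

In (i), the first half takes lane $s$ to $s+d_i$, and the second takes it back to $s$. Both halves have outer lane $s$, so (i) follows from (ii). □

Now take the network $A_k(0)$. Its source $o$ is lane 0 of the first layer, and its sink $r$ is lane 0 of the last layer. Call an $o$–$r$ path *consistent* if it is consistent up to level $k$. Each digit vector $(d_1,\dots,d_k)$ gives exactly one such path, because the lanes it needs are sums of at most $k$ digits. Its value is $(\mu-x_k)^2$.

**Lemma 6.2.** Every inconsistent $o$–$r$ path has value at least 1 for every real $\mu$.

*Proof.* By downward induction on $l$, every module of level $l$ in $A_k(0)$ has $|\eta|\le4\rho_{l+1}\le\rho_l$. Thus the constant (12) at level $l$ is at least $-9k^2M^2\rho_l^2$. There are $2\cdot4^{k-l}$ halves of level $l$, and each is scaled by the reciprocal of this number.

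Let $i$ be the least level at which the path uses two different digits. Decompose the path into its passages through halves of level $i$ and its choice arcs of higher levels. The latter contribute at least $-9k^3M^2\rho_{i+1}^2$ in total.

By Lemma 6.1(ii), each half of level $i$ contributes a square $(\mu-\xi)^2$ multiplied by a factor of at least $4^{-k}$. For two halves with different digits, the centers $\xi$ differ by at least

$$\rho_i-8kM\rho_{i+1}\ge\rho_i/2 .$$

Their two squares therefore have sum at least $\rho_i^2/8$. The value of the path is at least

$$\frac{\rho_i^2}{8\cdot4^k}-9k^3M^2\rho_{i+1}^2=(32k^4-9k^3)M^2\rho_{i+1}^2\ge1. \qquad\square$$

We next encode 3-colorability. Take a graph with $k^2$ vertices and divide them into $k$ groups of size $k$. Identify the digits of level $i$ with the $M$ assignments of three colors to group $i$.

For each pair $i<l$, select a choice stage as follows. Starting at $A_k(0)$, descend each time into the first submodule, except that from level $l$ descend into the second. On reaching a module of level $i$, take its first choice stage. A consistent path crosses this stage from lane $d_l$ to lane $d_l+d_i$.

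In this stage, add a penalty of 1, after all scaling, to the arc from $s$ to $s+d$ whenever $s<M$ and the assignments $s$ and $d$ fail to color the union of groups $l$ and $i$ properly.

Write the resulting polynomial on arc $j$ as $\alpha_j\mu^2-2\beta_j\mu+\gamma_j$. All coefficients are integer multiples of $4^{-k}$, and the $\alpha_j$ sum to 1 along every $o$–$r$ path. Put $a_j=16^k\gamma_j$ and $b_j=4^k\beta_j$. For a path $G$, the number $q(G)$ is then $16^k$ times the minimum of its value over $\mu$. Lemmas 6.1 and 6.2 give the following.

**Lemma 6.3.** The minimum of $q$ over the $o$–$r$ paths is 0 if the graph is 3-colorable, and at least 1 otherwise. □

*Proof of Theorem B.* All $o$–$r$ paths have the same number $L$ of arcs. We turn the network into each of the two families, and use (5) with $p$ equal to the size of a feasible set.

For directed spanning trees, subdivide each arc $j$ into two arcs of costs $c_j^+$ and $c_j^-$. Add an arc of cost zero to $o$ from every vertex other than $o$ and $r$, and take $r$ as the root. The path from $o$ to $r$ in a tree uses none of the added arcs, so it corresponds to a path $G$ of the network. If every vertex off this path uses its added arc, we obtain a tree that represents $G$. Every other tree is spoiled.

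For perfect matchings, replace $o$ by $o^{\rm out}$ and $r$ by $r^{\rm in}$. Replace every other node $v$ by an edge $v^{\rm in}v^{\rm out}$ of cost zero. Replace each arc $j=(u,v)$ by a path of three edges from $u^{\rm out}$ to $v^{\rm in}$, with costs $c_j^+,0,c_j^-$. The resulting graph is bipartite. A perfect matching uses either the middle edge of such a path or both outer edges. The arcs of the second kind form a unit flow from $o$ to $r$, which is a path because the network is acyclic. Thus perfect matchings correspond to paths, and each matching represents its path.

In both cases (7) applies, $n=2^{\Theta(k)}$, and the costs have $O(k^2)$ bits. The construction takes time $2^{O(k)}$. By Lemma 6.3, an algorithm for $P$ with running time $n^{o(\log n)}$ would decide 3-colorability on $k^2$ vertices in time $2^{o(k^2)}$. ETH implies that 3-colorability on $\nu$ vertices has no $2^{o(\nu)}$ algorithm [10]. Since any graph can be padded with isolated vertices to a square number of vertices, this proves the second assertion.

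For the first assertion, omit the penalties. The $M^k$ consistent paths then have $q=0$ and distinct integer values of $b$, while all other paths have $q\ge1$. Let $S$ represent a consistent path $G$, and put $\mu=\operatorname{mean}(S)$. If $S'$ represents another path $G'$, then by Lemma 2.2(i) the quantity (3) for $S'$ is at least

$$\frac{2LK^4}{p}+16K^2\Bigl(q(G')+\bigl(b(G')-b(G)\bigr)^2\Bigr)\ge\frac{2LK^4}{p}+16K^2>\operatorname{var}(S).$$

Spoiled sets are excluded by Lemma 2.2(ii). Hence $S$ is the unique optimal solution of $P(2\mu)$. These solutions have distinct means, so $z$ has at least $M^k=3^{k^2}=n^{\Omega(\log n)}$ linear pieces. □

## 7. NP-Hardness of $P$

We first prove that $Q$ is hard when its feasible sets are the solutions of a system of implications. The reduction is from the maximum cut problem in unweighted graphs, which is NP-hard [7].

Given a graph on $\{1,\dots,\nu\}$, introduce 0–1 variables $x_i$, $x_i'$ and $y_{ij}$, for $i\ne j$, subject to

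$$y_{ij}\le x_i,\qquad y_{ij}\le x_j'. \tag{13}$$

Put $\beta_i=\nu4^i$, $T=\sum_i\beta_i$, $X=\sum_i\beta_ix_i$ and $X'=\sum_i\beta_ix_i'$. Define the affine functions

$$b=X-X',$$

$$a=2T(X+X')-T^2+2\sum_i\beta_i^2(1-x_i-x_i')-4\sum_{i\ne j}\beta_i\beta_jy_{ij}-\sum_{i\sim j}y_{ij}.$$

The last two sums run over ordered pairs, and $i\sim j$ means that $i$ and $j$ are adjacent.

**Lemma 7.1.** Subject to (13), the minimum of $a-b^2$ is minus the size of a maximum cut.

*Proof.* Each $y_{ij}$ has a negative coefficient in $a$ and does not occur in $b$. At a minimum, therefore, $y_{ij}=x_ix_j'$.

Put $u_i=x_i+x_i'-1\in\{-1,0,1\}$. Then

$$u_i^2=1-x_i-x_i'+2x_ix_i',\qquad\Bigl(\sum_i\beta_iu_i\Bigr)^2=b^2+4XX'-2T(X+X')+T^2 .$$

It follows that

$$a-b^2=2\sum_i\beta_i^2u_i^2-\Bigl(\sum_i\beta_iu_i\Bigr)^2-\sum_{i\sim j}x_ix_j' . \tag{14}$$

Suppose that $u\ne0$, and let $h$ be the largest index with $u_h\ne0$. Then $|\sum_i\beta_iu_i|\le\frac43\beta_h$. Hence (14) is at least $\frac29\beta_h^2-\nu^2$, which is positive.

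If $u=0$, then $x_j'=1-x_j$ for all $j$, and (14) is minus the size of the cut defined by $x$. □

This is an instance of $Q$. The set $J$ consists of the pairs (variable, value), and $L$ is the number of variables. The constant term of $a$ is charged to both values of one fixed variable.

*Proof of Theorem C.* In both constructions $p=2L$. Each value of each variable will select two elements, which receive the corresponding costs (5).

For stable matchings we use a standard way of expressing precedence constraints (see [9]). For each variable $v$, introduce men $m_v,m_v'$ and women $w_v,w_v'$, with preference lists

$$m_v:\ w_v,\ \ast,\ w_v';\qquad m_v':\ w_v',\ w_v;\qquad w_v:\ m_v',\ \ast,\ m_v;\qquad w_v':\ m_v,\ m_v'.$$

For each constraint $u\le v$ in (13), make $m_uw_v$ an *extra* acceptable pair of cost zero. Extra partners are listed in any order at the positions marked $\ast$. Value 0 of $v$ selects the pairs $m_vw_v$ and $m_v'w_v'$. Value 1 selects $m_vw_v'$ and $m_v'w_v$.

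Giving every man his first choice yields a stable perfect matching. All stable matchings have the same size [9], so all are perfect. None uses an extra pair $m_uw_v$. If it did, $w_u'$ would have to be matched to $m_u'$. This would leave $w_u$ unmatched, because $u$ is one of the variables $y_{ij}$ and so $w_u$ has no extra partner.

Every stable matching thus assigns a value to each variable. Under such an assignment, no pair belonging to a single variable blocks, since either both men or both women have their first choices. The extra pair $m_uw_v$ blocks exactly when $u=1$ and $v=0$. Hence the stable matchings are precisely the sets representing solutions of (13).

For vertex covers, take one copy of $K_{2,2}$ for each variable. Value 1 selects its two left vertices, and value 0 selects its two right vertices. For each constraint $u\le v$, join a right vertex of $u$ to a left vertex of $v$. The graph is bipartite. Every cover needs at least two vertices from each copy, and the set of all left vertices is a cover. A minimum cover therefore selects exactly one side of each copy. It covers the edge for $u\le v$ exactly when $u=0$ or $v=1$. Hence the minimum covers are precisely the sets representing solutions of (13).

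All costs have $O(\nu)$ bits. By (7) and Lemma 7.1, deciding whether the minimum variance is below a given rational number is NP-hard for both families. Membership in NP is clear.

It remains to check the assumptions. Each family consists of sets of equal size, so (A1) holds. Linear costs can be minimized in polynomial time over stable matchings [9, 11]. They can be minimized over minimum vertex covers of a bipartite graph by adding a large constant to all vertex costs and computing a minimum cut. Giving a sufficiently large cost to the elements outside a prescribed set $E'$ then yields (A2) and (A3). □

## 8. Conclusion

We have shown that a polynomial algorithm for the minimum-cost problem does not yield one for the minimum variance problem, unless P = NP. For directed spanning trees, the worst-case number of joint points is $n^{\Theta(\log n)}$. Katoh's parametric method therefore solves this case in quasi-polynomial time, and under ETH no algorithm improves on it by more than a constant factor in the exponent.

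For perfect matchings, in bipartite and hence in general graphs, we have proved only lower bounds. The procedure of Section 4 relies on the fact that a growth step changes one row of the cost matrix, and an augmentation of a matching does not have this property. Whether these two cases also have quasi-polynomial algorithms is not settled here.
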